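# A counting proof of the double circuit property for (k,l)-matroids of dense hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For integers $k\ge1$ and $l\ge0$, the $(k,l)$-matroid of a hypergraph allows at most $\max\{0,k|X|-l\}$ independent hyperedges inside each vertex set $X$. Makai proved that if this bound is attained for every $X$, then the matroid has the double circuit property, and hence obeys Lovász' min-max formula for matroid matching. We prove his theorem in full by a double count, with no rank formula, uncrossing procedure or induction. A separate short argument shows that the matroid is pseudomodular under the same assumption, which answers a question of Makai.

## 1 Introduction

Matroid matching is a common generalization of graph matching and matroid intersection. Consider a matroid $\mathcal M$ on a finite set $E$, with rank function $r_{\mathcal M}$ and span function $\mathrm{sp}_{\mathcal M}$, and a family of pairs $A\subseteq\binom E2$. A subfamily $M\subseteq A$ is a *matroid matching* if $r_{\mathcal M}(M)=2|M|$, where the rank of a family means the rank of its union. We write $\nu_{\mathcal M}(A)$ for the largest size of a matroid matching. Contractions are kept on the ground set $E$, so $r_{\mathcal M/Z}(F)=r_{\mathcal M}(F\cup Z)-r_{\mathcal M}(Z)$ and the elements of $Z$ become loops.

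Lovász [8] found a min-max formula for the linear case, and Dress and Lovász [2] isolated a condition under which it remains true. A *double circuit* is a set $U$ of rank $|U|-2$ which is a union of circuits. It has a *principal partition* into non-empty classes $U_1,\dots,U_d$ such that the circuits in $U$ are exactly the sets $C_i=U-U_i$. It is *non-trivial* if $d\ge3$. The matroid $\mathcal M$ has the *double circuit property* (DCP) if, for every $Z\subseteq E$, every non-trivial double circuit of $\mathcal M/Z$ satisfies

$$r_{\mathcal M/Z}\Big(\bigcap_{i=1}^d \mathrm{sp}_{\mathcal M/Z}(C_i)\Big)>0. \tag{1}$$

**Theorem 1.1** (Lovász [7], Dress and Lovász [2]). *For a matroid $\mathcal N$ on $E$ with the DCP and for $A\subseteq\binom E2$,*

$$\nu_{\mathcal N}(A)=\min\Big(r_{\mathcal N}(Z)+\sum_{j=1}^t\Big\lfloor \frac{r_{\mathcal N/Z}(A_j)}2\Big\rfloor\Big), \tag{2}$$

*where $Z$ ranges over the flats of $\mathcal N$ and $A_1,\dots,A_t$ over the partitions of $A$.*

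Makai [9] established the DCP for the following matroids. Fix integers $k\ge1$, $l\ge0$ and a finite hypergraph $H=(V,E)$, possibly with parallel hyperedges. For $X\subseteq V$ and $F\subseteq E$ put

$$f(X)=k|X|-l,\qquad b(X)=\max\{0,f(X)\},\qquad F[X]=\{e\in F:e\subseteq X\}.$$

The independent sets of the *$(k,l)$-matroid* $\mathcal M$ of $H$ are the sets $F$ with $|F[X]|\le b(X)$ for all $X\subseteq V$. The hypergraph is required to be dense, in the sense that

$$r_{\mathcal M}(E[X])=b(X)\quad\text{for all }X\subseteq V. \tag{3}$$

**Theorem 1.2** (Makai [9]). *Every $(k,l)$-matroid satisfying (3) has the DCP.*

**Theorem 1.3** (Makai [9]). *Formula (2) holds for every contraction $\mathcal N$ of a $(k,l)$-matroid satisfying (3) and every $A\subseteq\binom E2$.*

The DCP passes to contractions by its definition, so Theorem 1.3 follows from Theorems 1.1 and 1.2, just as in [9]. This is our only use of Theorem 1.1. Our aim is a short proof of Theorem 1.2 from elementary facts about matroids.

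Makai's proof starts from the rank formula of the Dilworth truncation and uses uncrossing to attach a canonical cover to each set of hyperedges. It describes the covers arising from circuits of $\mathcal M/Z$ and from intersections of their spans, and derives a rank inequality for triples of flats. A simultaneous induction then determines the ranks and joins of all these intersections.

We keep his idea of intersecting vertex sets and using the modularity of $f$, but we first lift the circuits $C_i$ to circuits of $\mathcal M$. Each lifted circuit has a single vertex set, so no covers are needed. Every hyperedge in their union is missed by at most one of them, and therefore so is every vertex. Counting the hyperedges and the vertices by the same identity deals with all $d$ circuits at once.

The closest later work is by Jackson, Nixon and Smith [6]. They formulate the property as the bound $d-2$ in (1) for $Z=\emptyset$, and generalize it to unions of circuits of higher nullity. For complete multigraphs with $l<2k$, their Proposition 6.3 extends Makai's result to such unions under a density hypothesis. We have not compared the proof of that proposition with ours, and claim no priority for the count when $Z=\emptyset$. Vertices that meet several classes of a principal partition, which form our set $Y$ below, are also used for rigidity matroids by Hewetson, Jackson, Nixon and Smith [4].

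Björner and Lovász [1] introduced pseudomodular matroids, and Hochstättler and Kern [5] showed that they have the DCP. Makai asked whether his matroids belong to this class. As a supplement, not used for Theorem 1.2, we prove that they do.

**Theorem 1.4.** *Every $(k,l)$-matroid satisfying (3) is pseudomodular.*

Section 2 contains two facts about circuits, and Section 3 illustrates the argument. Theorem 1.2 is proved in Section 4 and Theorem 1.4 in Section 5.

## 2 Preliminaries

From now on $\mathcal M$ is a $(k,l)$-matroid, $r=r_{\mathcal M}$ and $\mathrm{sp}=\mathrm{sp}_{\mathcal M}$. We write $V(F)$ for the union of the hyperedges in $F$. The *nullity* of $F$ is $|F|-r(F)$. As in any matroid, a set of nullity one contains exactly one circuit.

By definition, $b$ is monotone, $r(E[X])\le b(X)$, and $b(X)=f(X)$ whenever $b(X)>0$. The next two claims are standard in the theory of count matroids (see [3] and [6, Lemma 2.4]). They do not need (3).

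**Claim 2.1.** *Every circuit $D$ of $\mathcal M$ satisfies $b(V(D))=|D|-1$ and $E[V(D)]\subseteq \mathrm{sp}(D)$.*

*Proof.* Some $X$ has $|D[X]|>b(X)$. Then $D[X]$ is dependent, so it equals $D$. Thus $V(D)\subseteq X$ and

$$|D|-1=r(D)\le r(E[V(D)])\le b(V(D))\le b(X)\le |D|-1 .$$

Equality throughout gives both statements. □

**Claim 2.2.** *If $D_1$ and $D_2$ are distinct circuits of $\mathcal M$ with a common element, then $f(V(D_1\cup D_2))\le|D_1\cup D_2|-2$.*

*Proof.* Let $X_i=V(D_i)$. The set $D_1\cap D_2$ is independent and lies in $E[X_1\cap X_2]$, so $b(X_1\cap X_2)\ge|D_1\cap D_2|>0$. Hence $b=f$ on $X_1\cap X_2$, $X_1$ and $X_2$. By Claim 2.1,

$$f(X_1\cup X_2)=f(X_1)+f(X_2)-f(X_1\cap X_2)\le(|D_1|-1)+(|D_2|-1)-|D_1\cap D_2|. \qquad\square$$

Finally, if each element of a finite set $S$ lies in at least $d-1$ of the subsets $S_1,\dots,S_d\subseteq S$, then counting incidences gives

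$$\Big|\bigcap_{i=1}^d S_i\Big|=\sum_{i=1}^d|S_i|-(d-1)|S|. \tag{4}$$

## 3 Special cases

Condition (3) holds for $(k,l)=(1,0)$ if $E$ contains all singletons, and for $(1,1)$ and $(2,3)$ if $E$ contains all pairs. The resulting min-max theorems are discussed in [9, Section 3]. The two examples below, both with $E=\binom V2$, only serve to show what the proof will find.

### 3.1 Cycle matroid

For $k=l=1$, a non-trivial double circuit consists of three internally disjoint paths between two vertices $u$ and $v$, so $d=3$. The vertices common to its three cycles form the set $Y=\{u,v\}$. Each cycle spans the edge $uv$, and $f(Y)=1=d-2$.

### 3.2 Rigidity matroid

For $k=2$ and $l=3$, take the complete graph on $\{u,v,w,x,y\}$ without the edge $uv$. This is a double circuit with five circuits, obtained by deleting $u$, or $v$, or one edge of the triangle $wxy$. Their common vertices form $Y=\{w,x,y\}$, and $f(Y)=3=d-2$.

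After contracting $xy$, the other eight edges form a double circuit with $d=4$. Its circuits come from the four original circuits through $xy$. These have the same common vertex set $Y$, but now they also have one common edge. Accordingly, the contraction lowers the rank of $E[Y]$ by one, to $2=d-2$.

## 4 Structure of double circuits

**Theorem 4.1.** *Suppose that (3) holds. Let $Z\subseteq E$, and let $U$ be a non-trivial double circuit of $\mathcal M/Z$ with circuits $C_i=U-U_i$, $1\le i\le d$. Then*

$$r_{\mathcal M/Z}\Big(\bigcap_{i=1}^d \mathrm{sp}_{\mathcal M/Z}(C_i)\Big)\ge d-2 .$$

*Proof.* Replacing $Z$ by one of its bases does not change $\mathcal M/Z$, so assume that $Z$ is independent. Each $C_i$ has at least $d-1\ge2$ elements, so $U$ contains no loop of $\mathcal M/Z$ and is disjoint from $Z$. For $S\subseteq U$, the nullity of $S\cup Z$ in $\mathcal M$ therefore equals the nullity of $S$ in $\mathcal M/Z$.

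*Lifting.* The set $C_i\cup Z$ has nullity one, so it contains a unique circuit $D_i$ of $\mathcal M$. Deleting any element of $C_i$ makes $C_i\cup Z$ independent. Hence $D_i\cap U=C_i$, and the $D_i$ are distinct. Put

$$D=\bigcup_i D_i,\qquad K=\bigcap_i D_i,\qquad X_i=V(D_i),\qquad X=\bigcup_i X_i,\qquad Y=\bigcap_i X_i .$$

The set $U\cup Z$ has nullity two. Deleting any $e\in D$ leaves nullity one, and hence only one circuit. So every hyperedge of $D$ lies in at least $d-1$ of the $D_i$. It follows that every vertex of $X$ lies in at least $d-1$ of the $X_i$.

*Counting.* In particular $D=D_1\cup D_2$. Since $D_1\cap D_2\supseteq U_3\ne\emptyset$, Claim 2.2 gives $f(X)\le|D|-2$. Since $|D_i|\ge2$, Claim 2.1 gives $f(X_i)=|D_i|-1$. Applying (4) first to the vertices and then to the hyperedges, we get

$$
\begin{aligned}
f(Y)&=\sum_{i=1}^d f(X_i)-(d-1)f(X)\\
&\ge\sum_{i=1}^d(|D_i|-1)-(d-1)(|D|-2)\;=\;|K|+d-2 .
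\end{aligned}
$$

By (3), the set $F=E[Y]$ has $r(F)\ge|K|+d-2$. By Claim 2.1, $F\subseteq \mathrm{sp}(D_i)\subseteq \mathrm{sp}_{\mathcal M/Z}(C_i)$ for every $i$.

*Contracting.* Let $z\in Z-K$, and choose $i$ with $z\notin D_i$. Then $z$ lies in no circuit of $C_i\cup Z$, so it is not spanned by $(C_i\cup Z)-z$. This last set contains $Z-z$, and it spans $F$ because it contains $D_i$. Thus $z\notin \mathrm{sp}(F\cup(Z-z))$. Adding the elements of $Z-K$ to $F$ one at a time therefore raises the rank at every step, and

$$r_{\mathcal M/Z}(F)=r(F\cup Z)-|Z|\ge r(F)+|Z-K|-|Z|\ge r(F)-|K|\ge d-2. \qquad\square$$

*Proof of Theorem 1.2.* A non-trivial double circuit has $d-2>0$, so Theorem 4.1 gives (1). □

This completes the proof of the main theorem. The finer description in [9, Theorem 4.1], which there is the route to the DCP, can now be recovered from submodularity alone. The chain argument used for this also appears in [6, Theorem 4.1].

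Keep the assumptions of Theorem 4.1 and write $\rho=r_{\mathcal M/Z}$. For $T\subseteq\{1,\dots,d\}$ let $C(T)=\bigcap_{t\in T}\mathrm{sp}_{\mathcal M/Z}(C_t)$, with $C(\emptyset)=\mathrm{sp}_{\mathcal M/Z}(U)$.

**Corollary 4.2** (Makai [9]). *Under the assumptions of Theorem 4.1,*

$$\rho(C(T))=|U|-2-\sum_{t\in T}(|U_t|-1).$$

*Moreover, for distinct $i,j\in T$, the span of $C(T-i)\cup C(T-j)$ in $\mathcal M/Z$ is $C(T-\{i,j\})$.*

*Proof.* If $U_i\subseteq S\subseteq C(\emptyset)$, then submodularity gives

$$\rho(S)-\rho(S\cap C(\{i\}))\ge\rho(U)-\rho(C_i)=|U_i|-1. \tag{5}$$

Pass from $C(\emptyset)$ to $C(\{1,\dots,d\})$ by adding indices one at a time, those of $T$ first. By (5), adding $i$ lowers the rank by at least $|U_i|-1$. These bounds sum to $|U|-d$, while Theorem 4.1 says that the total drop is at most $|U|-d$. So every step is tight, which proves the formula.

Now take $S=C(T-i)\cup C(T-j)$, a subset of the flat $C(T-\{i,j\})$. By (5) and the formula, $\rho(S)\ge\rho(C(T-j))+|U_i|-1=\rho(C(T-\{i,j\}))$. Hence $S$ spans this flat. □

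## 5 On the open questions

Two questions are raised in [9, Section 5]. The first concerns extending Lovász' algorithm to matroids with the DCP, and we do not address it. The second is answered by Theorem 1.4.

We use the following characterization [1, Theorem 1.4]. A matroid is *pseudomodular* if, for all flats $F_1,F_2,Z$ with $r(F_i)=r(F_i\cap Z)+1$ for $i=1,2$, we have

$$r(F_1\cap F_2)\le r(F_1\cap F_2\cap Z)+1 .$$

**Claim 5.1.** *If (3) holds and $Z$ is a flat of $\mathcal M$, then for all $X_1,X_2\subseteq V$,*

$$r(Z[X_1])+r(Z[X_2])\le r(Z[X_1\cap X_2])+r(Z[X_1\cup X_2]).$$

*Proof.* Let $X_0=X_1\cap X_2$. Extend a base $I_0$ of $Z[X_0]$ to bases $I_1$ of $Z[X_1]$ and $I_2$ of $Z[X_2]$. Then $I_1\cap I_2=I_0$, so it is enough to show that $I_1\cup I_2$ is independent.

Suppose that it contains a circuit $D$, and put $W_j=V(D)\cap X_j$ for $j=0,1,2$. Since $I_1$ is independent, $|D\cap I_1|\le b(W_1)$. Claim 2.1 gives $E[V(D)]\subseteq Z$, so $E[W_0]$ is spanned by $I_0$. As $D-I_1\subseteq I_2-I_0$, adding $D-I_1$ to $E[W_0]$ raises the rank by $|D-I_1|$. The resulting set lies in $E[W_2]$, so (3) yields $b(W_0)+|D-I_1|\le b(W_2)$.

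The function $b$ is a convex function of the cardinality, and hence supermodular. Therefore

$$|D|\le b(W_1)+b(W_2)-b(W_0)\le b(W_1\cup W_2)=b(V(D)),$$

contrary to Claim 2.1. □

*Proof of Theorem 1.4.* Let $F_1,F_2,Z$ be flats as in the characterization, and let $G=F_1\cap F_2\cap Z$. If the required inequality fails, there are $e,e'\in F_1\cap F_2$ with $r(G\cup\{e,e'\})=r(G)+2$. Neither lies in $Z$. For $i=1,2$, the element $e'$ is thus spanned by $(F_i\cap Z)\cup\{e\}$ but not by $F_i\cap Z$. So there is a circuit $D_i$ with

$$\{e,e'\}\subseteq D_i\subseteq(F_i\cap Z)\cup\{e,e'\}.$$

Put $X_i=V(D_i)$ and $\delta(X)=b(X)-r(Z[X])$. Note that $\delta(X)\ge r(E[X])-r(Z[X])$ and $e,e'\in E[X_1\cap X_2]$. We have three estimates.

- $\delta(X_i)\le1$, since $b(X_i)=|D_i|-1$ and $D_i-\{e,e'\}$ is an independent subset of $Z[X_i]$.
- $\delta(X_1\cup X_2)\ge1$, since $e$ lies outside the flat $Z$.
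- $\delta(X_1\cap X_2)\ge2$, since $E[X_i]\subseteq F_i$ by Claim 2.1, and hence $Z[X_1\cap X_2]\subseteq G$.

In particular $b(X_1\cap X_2)>0$, so $b$ agrees with the modular function $f$ on all four sets. Claim 5.1 now gives

$$2\ge\delta(X_1)+\delta(X_2)\ge\delta(X_1\cap X_2)+\delta(X_1\cup X_2)\ge3,$$

a contradiction. □
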